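\documentclass[10pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\eps}{\varepsilon}
\newcommand{\slo}{\underline{\sigma}}
\newcommand{\shi}{\overline{\sigma}}
\renewcommand{\leq}{\leqslant}
\renewcommand{\geq}{\geqslant}

\title{Sharp decay rates and best monotone input nonlinearity for the forwarding stabilization of a coupled transport equation-ODE}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study how fast the forwarding feedback stabilizes a conservative transport equation driven by a stable, nonresonant linear ODE whose scalar input passes through a monotone nonlinearity. Rates are measured in $L^2$, in the worst case over a ball of initial conditions of regularity $s\in(0,1]$. We determine the rate up to constants for every cone-bounded nonlinearity, however flat or asymmetric, and for every continuous monotone nonlinearity comparable to a power at the origin. We also find the best decay exponent over all continuous nondecreasing nonlinearities vanishing only at zero. For a scalar ODE and compatible $H^1$ data, it equals $(1+\sqrt{33})/8$, whereas Lipschitz nonlinearities give at most $1/2$. A static modification of the forwarding law attains it.
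\end{abstract}

\section{Introduction}

Forwarding \cite{MP} stabilizes a cascade by measuring the distance from the state to an invariant manifold of the uncontrolled system, and by choosing a control that decreases this distance. Marx, Brivadis and Astolfi \cite{MBA} applied it to a conservative transport equation whose boundary is driven by a scalar ODE. Their main theorem gives global asymptotic stability when the input nonlinearity is \emph{cone-bounded}, that is, nondecreasing, globally Lipschitz and zero only at zero. The proof uses an invariance principle, in the spirit of \cite{Slemrod}, and the speed of convergence and its dependence on the controller are left open. The design has been extended to abstract dissipative systems driven by systems of ODEs \cite{MBA2} and to semilinear cascades \cite{VBP}. A related construction stabilizes a linear heat-wave cascade polynomially \cite{DLM}.

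In suitable coordinates, the closed loop is a conservative system with a weak damping of rank one. When the damping is linear, decay rates for such systems go back to Russell \cite{Russell}, and sharp results are given in \cite{CPSST}. The nonlinear result closest to ours is due to Paunonen and Seifert \cite[Theorem 2.1]{PS}. It covers abstract systems with a monotone, locally Lipschitz damping that admits a linear lower bound near the origin. For the system of \cite{MBA} it yields the rate $O(t^{-1/2})$ of the linear loop for classical solutions. It does not apply to cone-bounded functions that are flat at the origin, nor to non-Lipschitz ones.

Dampings of general growth have mostly been studied for wave equations, see \cite{LT,Alabau}. Upper bounds under a weak observability inequality are proved in \cite{ABE} for pointwise dampings lying between a function and its inverse, under a convexity condition. These bounds do not distinguish a sublinear damping from its superlinear inverse. Matching lower bounds are known for the boundary damped string \cite{VM,CMM}, and semi-uniform estimates for saturated passive systems are obtained in \cite{Marx}. In these three works the linear loop is exponentially stable, which is not the case here.

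In this work we bound the settling time of the forwarding loop from above and from below. The ODE may have any dimension, provided that it is stable and nonresonant, and the nonlinearity may be any continuous nondecreasing function vanishing only at zero. The estimates concern the worst case over a ball of initial conditions of regularity $s\in(0,1]$. They match for \emph{every} cone-bounded function, with no convexity, symmetry or lower bound, so that the theorem of \cite{MBA} receives its exact rate on these balls. They also match for all power laws. It turns out that a suitable H\"older nonlinearity is strictly faster than the linear law with any gain, while a steeper one overdamps the system. We compute the best exponent in the whole class and give a feedback that attains it.

The upper bound follows Russell's idea \cite{Russell} of testing the solution against a controlled trajectory, together with the usual splitting of the damping into small and large values \cite{LT}. As in \cite{Marx}, monotonicity propagates fractional regularity. What makes the estimate sharp is a controlled trajectory whose output is one derivative smaller than its input, both in $L^2$ and in $L^\infty$. The lower bound compares the solution with two families of lossless motions, one with zero input and one with zero output.

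\medskip
\noindent\textbf{Notation:}
We write $\R_+=[0,\infty)$, and $\langle\cdot,\cdot\rangle$, $\|\cdot\|$ for the inner product and norm of $L^2(0,1)$. Functions on $(0,1)$ are extended periodically, and $\hat g(k)=\int_0^1g(x)e^{-2\pi ikx}dx$. For $s\in(0,1]$, let
$$[g]_s=\sup_{0<h\leq1}h^{-s}\|g(\cdot-h)-g\|.$$
The state space is $X=\R^n\times L^2(0,1)$, with $\|(z,w)\|_X=|z|+\|w\|$. If $g:\R_+\to\R_+$ is continuous and nondecreasing with $g(0)=0$, then $g^{-1}(\eta)=\inf\{\xi\geq0: g(\xi)\geq\eta\}\in(0,\infty]$ for $\eta>0$, and $1/\infty=0$. The symbol $\asymp$ means that the ratio of two quantities stays between two positive constants.

\section{Main Results}

\subsection{Problem Statement}

Consider, for $t\in\R_+$ and $x\in(0,1)$, the cascade
\begin{equation}\label{open}
\left\{
\begin{array}{l}
\dot z(t)=Az(t)+B\sigma(u(t)),\\
w_t(t,x)+\lambda w_x(t,x)=0,\\
w(t,0)=w(t,1)+\Gamma z(t),\\
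z(0)=z_0,\quad w(0,x)=w_0(x),
\end{array}
\right.
\end{equation}
with $A\in\R^{n\times n}$, $B\in\R^n$, $\Gamma\in\R^{1\times n}$, $\lambda>0$ and a scalar control $u$. The free transport equation has period $\ell=1/\lambda$ and frequencies $\omega_k=2\pi\lambda k$, $k\in\Z$. The following is assumed throughout.

\begin{assumption}\label{ass}
The matrix $A$ is Hurwitz, and $\Gamma(i\omega_kI-A)^{-1}B\neq0$ for all $k\in\Z$.
\end{assumption}

We denote by $d$ the \emph{relative degree} of the ODE, namely the least integer $d\geq1$ with $\Gamma A^{d-1}B\neq0$. The system of \cite{MBA} is the case $n=1$, $A=-a<0$, $B=1$, $\Gamma=\gamma\neq0$. It satisfies Assumption~\ref{ass}, with $d=1$.

\begin{definition}[Admissible function]
A function $\sigma:\R\to\R$ is \emph{admissible} if it is continuous, nondecreasing, and vanishes exactly at $0$. It is \emph{cone-bounded} if it is moreover globally Lipschitz.
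\end{definition}

For instance, $\xi\mapsto\operatorname{sign}(\xi)\min\{|\xi|^p,1\}$ is admissible for all $p>0$, and cone-bounded for $p\geq1$.

\subsection{Forwarding Design and Stability Analysis}

We use the feedback of \cite{MBA}, written for a vector $z$. The row vector
$M(x)=\Gamma(I-e^{-A/\lambda})^{-1}e^{-Ax/\lambda}$ solves
\begin{equation}\label{M}
\lambda M'+MA=0,\qquad M(0)=M(1)+\Gamma .
\end{equation}
Given a gain $\mu>0$, set
\begin{equation}\label{feedback}
v=w-Mz,\qquad b=MB,\qquad y=\langle v,b\rangle,\qquad u=\mu y .
\end{equation}
By \eqref{M}, the closed loop becomes
\begin{equation}\label{closed}
\left\{
\begin{array}{l}
\dot z=Az+Bf,\qquad f=\sigma(\mu y),\\
v_t+\lambda v_x=-bf,\qquad v(t,0)=v(t,1),
\end{array}
\right.
\end{equation}
with $v(0)=v_0:=w_0-Mz_0$. Let $S(t)g=g(\cdot-\lambda t)$ be the unitary group of periodic translations. A \emph{solution} is a pair $(z,w)\in C^0(\R_+;X)$ such that $z$ solves the ODE in \eqref{closed} and
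\begin{equation}\label{duhamel}
v(t)=S(t)v(0)-\int_0^tS(t-\tau)b\,f(\tau)\,d\tau .
\end{equation}
Classical solutions and their locally uniform limits satisfy \eqref{duhamel}, so this notion agrees with that of \cite{MBA}.

\begin{theorem}[Well-posedness and Lyapunov Stability]\label{thm-wp}
Let $\sigma$ be admissible and $\mu>0$. For each $(z_0,w_0)\in X$, system \eqref{closed} has exactly one solution. The function $t\mapsto\|v(t)\|$ is nonincreasing, and there is $\alpha>0$, depending only on $A,B,\Gamma,\lambda$, such that
$$\|(z(t),w(t))\|_X\leq\alpha\|(z_0,w_0)\|_X,\qquad\forall t\in\R_+ .$$
\end{theorem}

To measure the speed of convergence, fix $s\in(0,1]$ and $R>0$, and let
$$\B=\{(z_0,w_0)\in X:\ |z_0|+\|v_0\|+[v_0]_s\leq R\}.$$
For $s=1$, this is a ball in the space of data with $w_0\in H^1(0,1)$ and $w_0(0)=w_0(1)+\Gamma z_0$. The value $s=1/2$ allows data of bounded variation without any compatibility condition. The \emph{decay rate} and the \emph{settling time} on $\B$ are
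$$\rho(t)=\sup_{(z_0,w_0)\in\B}\ \sup_{\tau\geq t}\|(z(\tau),w(\tau))\|_X,\qquad T(\eps)=\inf\{t\geq0:\rho(t)\leq\eps\}.$$

The nonlinearity enters our estimates through its weaker and stronger sides,
$$\slo(\xi)=\min\{\sigma(\mu\xi),-\sigma(-\mu\xi)\},\qquad \shi(\xi)=\max\{\sigma(\mu\xi),-\sigma(-\mu\xi)\},\qquad\xi\geq0 .$$
For real $N\geq1$, let $I_j(N)=[N^{-s-j},N^{1/2-s-j}]$ and
\begin{equation}\label{times}
\begin{gathered}
\Phi(N)=N^{2d}\max_{\xi\in I_d(N)}\frac{\xi}{\slo(\xi)},\\
\Psi(N)=N^{2d-2}\sup_{\eta\in I_{d-1}(N)}\frac{\eta}{\shi^{-1}(\eta)},\qquad
\Psi_0(N)=\frac{N^{d-1-s}}{\slo^{-1}(N^{1-s-d})}.
\end{gathered}
\end{equation}
These quantities describe the lifetime of a wave of frequency $N$ and norm $N^{-s}$. Such a wave produces an output $y$ whose amplitude lies in $I_d(N)$: the left endpoint corresponds to a wave spread over $(0,1)$, and the right one to a single pulse. The time $\Phi$ is long if $\sigma$ is too weak at these amplitudes. The times $\Psi$ and $\Psi_0$ are long if $\sigma$ is so steep that it holds $y$ near zero, which also prevents dissipation.

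\begin{theorem}[Asymptotic Stability and Settling Time]\label{thm-main}
Let $\sigma$ be admissible and $\mu>0$. Then the origin of \eqref{closed} is globally asymptotically stable in $X$. If moreover $|\sigma|\leq\Lambda$, then, for all $\eps\in(0,\eps_0]$,
\begin{equation}\label{main}
c\,(\Phi+\Psi_0)(c\eps^{-1/s})\ \leq\ T(\eps)\ \leq\ C\,\Phi(C\eps^{-1/s})+C\int_1^{C\eps^{-1/s}}\Psi(N)\frac{dN}{N}.
\end{equation}
The constants $c,C,\eps_0>0$ depend only on $A,B,\Gamma,\lambda,s,R,\Lambda$, and not otherwise on $\sigma$ or $\mu$.
\end{theorem}

The boundedness of $\sigma$ is not a restriction. Solutions starting in $\B$ satisfy $|y|\leq R\|b\|$, so they are unchanged if $\sigma$ is clipped at the levels $\pm\shi(R\|b\|)$. The two sides of \eqref{main} need not match for an arbitrary admissible function, but they do in the following two cases.

\begin{corollary}[Cone-bounded Functions]\label{cor-cone}
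Let $\sigma$ be cone-bounded or, more generally, admissible with $\sigma(\xi)=O(|\xi|)$ at $0$. Then $\Phi$ is continuous, strictly increasing and unbounded, and
$$\rho(t)\asymp\big(\Phi^{-1}(t)\big)^{-s}\qquad\text{as }t\to\infty .$$
\end{corollary}

\begin{corollary}[Power Laws]\label{cor-power}
Let $\sigma$ be admissible with $|\sigma(\xi)|\asymp|\xi|^p$ near $0$, where $p>0$. Set $q=s+d-1$ and
$$\nu_1(p)=2d-(1-p)\big(q+\tfrac12\big),\qquad \nu_2(p)=2d-2+\big(\tfrac1p-1\big)q .$$
Then $\rho(t)\asymp t^{-s/\nu(p)}$ as $t\to\infty$, where
$$\nu(p)=\begin{cases}2d+(p-1)(s+d)&\text{if }p\geq1,\\ \max\{\nu_1(p),\nu_2(p)\}&\text{if }p<1.\end{cases}$$
\end{corollary}

The function $\nu_1$ increases and $\nu_2$ decreases. They are equal at the root $p_*\in(0,1)$ of
$$(2q+1)p^2+3p-2q=0 .$$
Their common value $\nu_*$ is smaller than $\nu(1)=2d$, so the power $p_*$ is strictly faster than a linear law. The last result shows that no admissible function, however irregular, improves on this rate, and that the rate is available with any admissible actuator.

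\begin{theorem}[Best Decay Rate]\label{thm-best}
Let $\sigma$ be admissible.
\begin{enumerate}
\item For every $\mu>0$, system \eqref{closed} satisfies $\limsup_{t\to\infty}t^{s/\nu_*}\rho(t)>0$.
\item Let $\phi(y)$ be the number of least modulus such that
$$\sigma(\phi(y))=\operatorname{sign}(y)\min\{|y|^{p_*},\sigma(1),-\sigma(-1)\}.$$
If $u=\mu y$ is replaced by $u=\phi(y)$ in \eqref{feedback}, then the closed loop is well posed, its origin is globally asymptotically stable in $X$, and $\rho(t)\asymp t^{-s/\nu_*}$ as $t\to\infty$.
\end{enumerate}
For $s=d=1$, one has $p_*=(\sqrt{33}-3)/6$ and $s/\nu_*=(1+\sqrt{33})/8$.
\end{theorem}

\section{Proofs of Theorems}

\subsection{Proof of Theorem \ref{thm-wp}}

In this subsection, $c$ and $C$ are positive constants depending only on $A,B,\Gamma,\lambda$. Taking Fourier coefficients in \eqref{M} and integrating by parts gives $\hat M(k)(i\omega_kI+A)=\lambda\Gamma$. Hence $\hat b(k)=\lambda\Gamma(i\omega_kI+A)^{-1}B$. By Assumption~\ref{ass} and the definition of $d$,
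\begin{equation}\label{bk}
c(1+|k|)^{-d}\leq|\hat b(k)|\leq C(1+|k|)^{-d},\qquad\forall k\in\Z .
\end{equation}
In particular, the periodic function $K(t)=\langle S(t)b,b\rangle=\sum_k|\hat b(k)|^2e^{-i\omega_kt}$ belongs to $H^1_{\rm loc}(\R)$.

We call \emph{trajectory} a triple $(v,f,y)$ in which $f$ is any continuous real function, $v$ satisfies \eqref{duhamel}, and $y=\langle v,b\rangle$. The function $S(-t)v(t)$ is then of class $C^1$, with derivative $-f(t)S(-t)b$. Since $S$ is unitary, any two trajectories satisfy
\begin{equation}\label{dual}
\frac{d}{dt}\langle v,\tilde v\rangle=-y\tilde f-f\tilde y,
\qquad
\frac12\frac{d}{dt}\|v-\tilde v\|^2=-(y-\tilde y)(f-\tilde f).
\end{equation}

\textbf{Step 1: Existence and uniqueness.}
Since $\sigma$ is nondecreasing, \eqref{dual} shows that, for two solutions of \eqref{closed},
\begin{equation}\label{contraction}
t\mapsto\|v(t)-\tilde v(t)\|\quad\text{is nonincreasing.}
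\end{equation}
This gives uniqueness and, with $\tilde v=0$, the monotonicity of $\|v\|$.

Suppose that $\sigma$ is bounded, and let $t_1>0$. The map sending $y\in C^0([0,t_1])$ to
$$t\mapsto\langle S(t)v_0,b\rangle-\int_0^tK(t-\tau)\sigma(\mu y(\tau))\,d\tau$$
is continuous, and its range is bounded and equicontinuous. It has a fixed point by Schauder's theorem. With $f=\sigma(\mu y)$, formula \eqref{duhamel} and the ODE define a solution on $[0,t_1]$, hence on $\R_+$ by uniqueness. If $\sigma$ is unbounded, clip it at a level larger than $\shi(\|b\|\|v_0\|)$. The resulting solution satisfies $|y|\leq\|b\|\|v_0\|$, so it solves the original problem.

\textbf{Step 2: Estimate of $z$.}
Let $\bar v(t)=\hat b(0)^{-1}\int_0^1v(t,x)dx$. By \eqref{duhamel}, $\dot{\bar v}=-f$. Thus $\zeta=z+B\bar v$ solves $\dot\zeta=A\zeta-AB\bar v$, an equation in which $\sigma$ does not appear. Since $A$ is Hurwitz and $|\bar v(t)|\leq C\|v(t_1)\|$ for $t\geq t_1$, we obtain
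\begin{equation}\label{zest}
\|(z(t),w(t))\|_X\leq Ce^{-c(t-t_1)}|z(t_1)|+C\|v(t_1)\|,\qquad\forall t\geq t_1\geq0 .
\end{equation}
The choice $t_1=0$ ends the proof.\qed

\subsection{Proof of Theorem \ref{thm-main}}

Steps 1--4 prove the upper bound in \eqref{main} and the asymptotic stability, and Steps 5--6 prove the lower bound. We assume $|\sigma|\leq\Lambda$, and constants may now also depend on $s,R,\Lambda$. For $L,N\geq1$,
\begin{equation}\label{scaling}
\Phi(LN)\geq L^{1/2}\Phi(N),\qquad \Psi(LN)\geq L^{-1}\Psi(N),\qquad \Phi(N)\geq N^{1/2}/\Lambda .
\end{equation}
Indeed, multiplication by $L^{1/2-s-d}\leq1$ maps $I_d(N)$ into $I_d(LN)$. As $\slo$ is nondecreasing, this gives $\Phi(LN)\geq L^{d+1/2-s}\Phi(N)$. Likewise, multiplication by $L^{1-s-d}\leq1$ maps $I_{d-1}(N)$ into $I_{d-1}(LN)$, which gives $\Psi(LN)\geq L^{d-1-s}\Psi(N)$. The third inequality follows from the first and $\Phi(1)\geq1/\Lambda$.

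\textbf{Step 1: High frequencies remain small.}
Consider a solution starting in $\B$. Let $h\in(0,1]$ and $\tau=h/\lambda$. By \eqref{duhamel}, $\|v(t+\tau)-S(\tau)v(t)\|\leq\Lambda\|b\|\tau$ for all $t\geq0$. By \eqref{contraction}, $\|v(t+\tau)-v(t)\|\leq\|v(\tau)-v_0\|$. Therefore
$$\|S(\tau)v(t)-v(t)\|\leq\|S(\tau)v_0-v_0\|+2\Lambda\|b\|\tau\leq Ch^s .$$
The square of the left-hand side is $\sum_k2(1-\cos2\pi kh)|\hat v(t,k)|^2$. For $|k|>N$, the mean of $2(1-\cos2\pi kh)$ over $h\in(0,1/N)$ is at least $1$. Hence
\begin{equation}\label{tail}
\sum_{|k|>N}|\hat v(t,k)|^2\leq C_1N^{-2s},\qquad\forall t\geq0,\ \forall N\geq1 .
\end{equation}

\textbf{Step 2: A controlled trajectory with a small output.}
Let $g$ be a real trigonometric polynomial of degree at most $N$, where $N\geq1$. We construct a trajectory $(\tilde v,\tilde f,\tilde y)$ on $[0,2\ell]$ with $\tilde v(0)=g$, $\tilde v(2\ell)=0$ and
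\begin{equation}\label{control}
\begin{aligned}
\|\tilde f\|_{L^2(0,2\ell)}&\leq C_2N^{d}\|g\|,&\qquad \|\tilde f\|_{L^\infty(0,2\ell)}&\leq C_2N^{d+1/2}\|g\|,\\
\|\tilde y\|_{L^2(0,2\ell)}&\leq C_2N^{d-1}\|g\|,& \|\tilde y\|_{L^\infty(0,2\ell)}&\leq C_2N^{d-1/2}\|g\|.
\end{aligned}
\end{equation}
Let $\chi(t)=1-|\lambda t-1|$, and define the real functions
$$F(t)=\lambda\sum_{|k|\leq N}\frac{\hat g(k)}{\hat b(k)}e^{-i\omega_kt},\qquad \tilde f=\chi F,\qquad \tilde v(t)=\int_t^{2\ell}S(t-\tau)b\,\tilde f(\tau)\,d\tau .$$
This defines a trajectory with $\tilde v(2\ell)=0$. Since $\chi(t)+\chi(t+\ell)=1$ on $[0,\ell]$, the $k$-th Fourier coefficient of $\tilde v(0)$ is $\hat b(k)\int_0^\ell e^{i\omega_k\tau}F(\tau)d\tau=\hat g(k)$. The bounds on $\tilde f$ follow from \eqref{bk}, by Parseval's identity and by the Cauchy--Schwarz inequality for a sum of at most $3N$ terms.

Write $F=F_0+\dot G$, where $F_0$ is the mean of $F$ and $G$ is periodic with zero mean. The same argument gives
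$$|F_0|\leq C\|g\|,\qquad\|G\|_{L^2(0,2\ell)}\leq CN^{d-1}\|g\|,\qquad\|G\|_{L^\infty}\leq CN^{d-1/2}\|g\| .$$
We integrate by parts in $\tilde y(t)=\int_t^{2\ell}K(t-\tau)\chi(\tau)F(\tau)d\tau$. As $\chi(2\ell)=0$,
$$\tilde y(t)=-K(0)\chi(t)G(t)+\int_t^{2\ell}\Big(F_0K(t-\tau)\chi(\tau)-G(\tau)\,\partial_\tau\big[K(t-\tau)\chi(\tau)\big]\Big)d\tau .$$
Since $K\in H^1_{\rm loc}(\R)$, we get $|\tilde y(t)|\leq C(|G(t)|+|F_0|+\|G\|_{L^2(0,2\ell)})$, which proves \eqref{control}.

\textbf{Step 3: Dissipation over two periods.}
Let $\Theta=\Phi+\Psi$. We show that there is a constant $\delta\in(0,1/R]$ with the following property. If a solution starts in $\B$, if $r=\|v(t_0)\|>0$, and if $N=(\delta r)^{-1/s}$, then
\begin{equation}\label{drop}
\|v(t_0+2\ell)\|^2\leq r^2-\frac{\delta r^2}{C_2\Theta(N)} .
\end{equation}
Note that $N\geq1$. We shift time so that $t_0=0$, and apply Step 2 to the projection $g$ of $v(0)$ on the modes $|k|\leq N$. By \eqref{tail} and \eqref{dual},
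\begin{equation}\label{test}
(1-C_1\delta^2)r^2\leq\langle v(0),g\rangle=\int_0^{2\ell}(y\tilde f+f\tilde y)\,dt .
\end{equation}
Introduce the time-dependent thresholds
$$\xi=\max\Big\{N^{-s-d},\frac{\delta|\tilde f|}{C_2N^{2d}}\Big\},\qquad \eta=\max\Big\{N^{1-s-d},\frac{\delta|\tilde y|}{C_2N^{2d-2}}\Big\}.$$
Since $\|g\|\leq r$ and $\delta r=N^{-s}$, the $L^\infty$ bounds in \eqref{control} give $\xi(t)\in I_d(N)$ and $\eta(t)\in I_{d-1}(N)$. The $L^2$ bounds give
$$\int_0^{2\ell}(\xi|\tilde f|+\eta|\tilde y|)\,dt\leq2(\sqrt{2\ell}+1)C_2\,\delta r^2 .$$
Recall that $yf\geq0$ and $\slo(|y|)\leq|f|\leq\shi(|y|)$. At times when $|y|>\xi$,
$$\Phi(N)\,yf\geq\Phi(N)|y|\,\slo(\xi)\geq N^{2d}\xi|y|\geq\frac{\delta}{C_2}|y\tilde f| .$$
At times when $|f|>\eta$, we have $|y|\geq\shi^{-1}(\eta)$, so that
$$\Psi(N)\,yf\geq\Psi(N)|f|\,\shi^{-1}(\eta)\geq N^{2d-2}\eta|f|\geq\frac{\delta}{C_2}|f\tilde y| .$$
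Consequently, at all times,
$$|y\tilde f|+|f\tilde y|\leq\xi|\tilde f|+\eta|\tilde y|+\frac{C_2}{\delta}\Theta(N)\,yf .$$
Fix $\delta\leq1/R$ such that $C_1\delta^2+2(\sqrt{2\ell}+1)C_2\delta\leq1/2$. Then \eqref{test} yields
$$r^2\leq\frac{2C_2}{\delta}\Theta(N)\int_0^{2\ell}yf\,dt=\frac{C_2}{\delta}\Theta(N)\big(r^2-\|v(2\ell)\|^2\big),$$
which is \eqref{drop}.

\textbf{Step 4: Upper bound and asymptotic stability.}
For $j\geq0$, let $r_j=2^{-j}R$ and $N_j=(\delta r_j)^{-1/s}$. If $j\geq1$ and $\|v(t_0)\|\in(r_j,r_{j-1}]$, then \eqref{drop} and \eqref{scaling} show that $\|v\|^2$ loses at least $cr_j^2/\Theta(N_j)$ on $[t_0,t_0+2\ell]$. The time spent by $\|v\|$ in $(r_j,r_{j-1}]$ is therefore at most
$$C(1+\Theta(N_j))\leq C\int_{N_j}^{N_{j+1}}\Theta(N)\frac{dN}{N},$$
where we used \eqref{scaling} again and enlarged $C$. Summing over $j$, for $\eps'\in(0,R)$ we have $\|v(t_1)\|\leq\eps'$ at the time
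$$t_1=C\int_1^{C(\eps')^{-1/s}}\Theta(N)\frac{dN}{N}.$$
Take $\eps'=c\eps$ with $c$ small. By \eqref{zest} and Theorem~\ref{thm-wp}, $T(\eps)\leq t_1+C\log(1/\eps)$ for small $\eps$. By \eqref{scaling}, $\int_1^L\Phi(N)\,dN/N\leq2\Phi(L)$, and the logarithm is at most $C\Phi(\eps^{-1/s})$. This proves the upper bound in \eqref{main}.

This bound is finite. Hence, by clipping, for every admissible $\sigma$ the solutions with $[v_0]_s<\infty$ tend to zero. Such $v_0$ are dense in $L^2(0,1)$, so \eqref{contraction} gives $v(t)\to0$ for every solution. With \eqref{zest} and Theorem~\ref{thm-wp}, the origin is globally asymptotically stable.

\textbf{Step 5: Slow solutions close to a motion with zero input.}
In this step and the next, we build a trajectory $(\tilde v,\tilde f,\tilde y)$, depending on a parameter $\kappa\in(0,1]$, such that $\tilde v(0)$ is a periodic $H^1$ function and
\begin{equation}\label{size}
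c\kappa N^{-s}\leq\|\tilde v(t)\|\leq C\kappa N^{-s}\quad\forall t\geq0,\qquad \|\tilde v_x(0)\|\leq C\kappa N^{1-s}.
\end{equation}
Since $N^{-s}\min\{1,Nh\}\leq h^s$, this implies $[\tilde v(0)]_s\leq C\kappa$. We can thus fix $\kappa$, independently of $N,\sigma,\mu$, so that $(z_0,w_0)=(0,\tilde v(0))\in\B$. We then compare $\tilde v$ with the solution $v$ issued from this initial condition.

Let $\xi\in I_d(N)$ attain the maximum in \eqref{times}. Set $\theta=(\xi N^{s+d})^{-2}\in[1/N,1]$ and $J=\lfloor\theta N\rfloor$, so that $\theta/2\leq J/N\leq\theta$. Fix a nonzero smooth function $\beta:\R\to[0,1]$ with support in $(0,1)$, and define
$$Y(x)=\pm\kappa\xi\sum_{j=0}^{J-1}\beta(Nx-j),\qquad x\in[0,1],$$
where the sign is such that $|\sigma(\pm\mu\xi)|=\slo(\xi)$. The periodic extension of $Y$ is smooth, and
$$\|Y^{(j)}\|=\kappa\xi N^j(J/N)^{1/2}\|\beta^{(j)}\|\asymp\kappa N^{j-s-d},\qquad 0\leq j\leq d+1 .$$
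Let $g$ be the real function with $\hat g(k)=\hat Y(k)/\overline{\hat b(k)}$, and take $\tilde v(t)=S(t)g$, $\tilde f=0$. Then $\tilde y(t)=Y(-\lambda t)$, and \eqref{size} follows from \eqref{bk}.

The quantity $(\tilde y-y)\sigma(\mu y)$ can be positive only if $y$ lies between $0$ and $\tilde y$. Hence, by \eqref{dual},
$$\frac12\frac{d}{dt}\|v-\tilde v\|^2=(\tilde y-y)\sigma(\mu y)\leq\tilde y\,\sigma(\mu\tilde y).$$
By the choice of sign, the right-hand side is at most $\xi\slo(\xi)$. It is nonzero on at most a fraction $\theta$ of each period. Therefore
$$\|v(t)-\tilde v(t)\|^2\leq2(t+\ell)\,\theta\xi\slo(\xi)=2(t+\ell)\frac{N^{-2s}}{\Phi(N)} .$$
Take $t=c_1\Phi(N)$ with $c_1$ small. By \eqref{scaling}, $t\geq\ell$ when $N$ exceeds a constant $\bar N$, and then \eqref{size} gives $\|v(t)\|\geq cN^{-s}$. Since $\|v\|\leq C\|(z,w)\|_X$, there is $c_2>0$ such that
\begin{equation}\label{low1}
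T(c_2N^{-s})\geq c_1\Phi(N),\qquad\forall N\geq\bar N .
\end{equation}

\textbf{Step 6: Slow solutions close to a motion with zero output.}
Let $k_0=\lfloor N\rfloor$. The function
$$Z(\omega)=\sum_{k\in\Z}\frac{|\hat b(k)|^2}{\omega-\omega_k}$$
is continuous on $(\omega_{k_0},\omega_{k_0+1})$, and tends to $+\infty$ and $-\infty$ at the two endpoints. Let $\omega$ be a zero of $Z$ in this interval. The coefficients $\hat\psi(k)=\hat b(k)/(i(\omega-\omega_k))$ define a complex periodic $H^1$ function with
\begin{equation}\label{psi}
\lambda\psi'=i\omega\psi-b,\qquad\int_0^1\psi b\,dx=-iZ(\omega)=0 .
\end{equation}
In the identity $Z(\omega)=0$, the terms with $k\leq k_0$ are positive. Keeping only $k=0$ among them, and using \eqref{bk} with $d\geq1$, we find
$$\frac cN\leq\frac{|\hat b(0)|^2}{\omega}\leq\sum_{k>k_0}\frac{|\hat b(k)|^2}{\omega_k-\omega}\leq|\hat b(k_0+1)|\,\|\psi\|+C\sum_{j\geq1}\frac{1}{j(k_0+1+j)^2}.$$
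The last sum is $O(N^{-3/2})$, because $(k_0+1+j)^2\geq N^{3/2}j^{1/2}$. After enlarging $\bar N$, we conclude that $\|\psi\|\geq cN^{d-1}$ for $N\geq\bar N$. By \eqref{psi}, we also have $\|\psi'\|\leq CN\|\psi\|$.

Set $\eta=N^{1-s-d}$ and
$$\tilde v(t)=\frac{\kappa N^{-s}}{\|\psi\|}\operatorname{Re}(e^{-i\omega t}\psi),\qquad \tilde f(t)=\frac{\kappa N^{-s}}{\|\psi\|}\cos\omega t .$$
By \eqref{psi}, this is a trajectory with $\tilde y=0$. By \eqref{dual}, $\|\tilde v\|^2$ is constant, hence equal to its time average $\kappa^2N^{-2s}/2$. Thus \eqref{size} holds. We take $\kappa$ small enough to have also $|\tilde f|\leq\eta$.

Suppose that $\Psi_0(N)>0$, that is, $\slo^{-1}(\eta)<\infty$. If $|y|>\slo^{-1}(\eta)$, then $|f|\geq\eta$. Therefore, at all times,
$$\frac12\frac{d}{dt}\|v-\tilde v\|^2=y(\tilde f-f)\leq|y|(\eta-|f|)\leq\eta\,\slo^{-1}(\eta)=\frac{N^{-2s}}{\Psi_0(N)} .$$
As in Step 5, after decreasing $c_1$ and $c_2$,
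\begin{equation}\label{low2}
T(c_2N^{-s})\geq c_1\Psi_0(N),\qquad\forall N\geq\bar N ,
\end{equation}
and this is trivially true if $\Psi_0(N)=0$. The lower bound in \eqref{main} follows from \eqref{low1}, \eqref{low2} and the monotonicity of $T$, by taking $N=c\eps^{-1/s}$ with $c\leq\min\{c_1/2,c_2^{1/s}\}$.\qed

\subsection{Proofs of Corollaries \ref{cor-cone} and \ref{cor-power}}

From now on, constants may depend on $\sigma$ and $\mu$. The function $\Phi$ is continuous because $\slo$ is continuous and positive on $(0,\infty)$. It is strictly increasing and unbounded by the first inequality in \eqref{scaling}, whose proof does not use $\Lambda$. Clipping $\sigma$ changes neither $\rho$ nor the values of $\Phi$ at large $N$, so we assume that $\sigma$ is bounded.

Under the hypothesis of Corollary~\ref{cor-cone}, there is $m>0$ with $\shi(\xi)\leq m\xi$ for all $\xi\geq0$. Then $\Psi(N)\leq mN^{2d-2}$ and $\Phi(N)\geq N^{2d}/m$, so the integral in \eqref{main} is at most $m^2\Phi(C\eps^{-1/s})$. By \eqref{scaling}, constant factors can be moved into the argument of $\Phi$. Thus, for small $\eps$,
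$$\Phi(c\eps^{-1/s})\leq T(\eps)\leq\Phi(C\eps^{-1/s}).$$
Let $t$ be large and $N=\Phi^{-1}(t)$. For $\eps=(2C/N)^s$ we get $T(\eps)<t$, hence $\rho(t)\leq\eps$. For $\eps=(c/(2N))^s$ we get $T(\eps)>t$, hence $\rho(t)>\eps$. This proves Corollary~\ref{cor-cone}.

Under the hypothesis of Corollary~\ref{cor-power}, $\xi/\slo(\xi)\asymp\xi^{1-p}$ on $(0,1]$. If $p\geq1$, the left endpoint of $I_d(N)$ gives $\Phi(N)\asymp N^{\nu(p)}$, and Corollary~\ref{cor-cone} applies. If $p<1$, the right endpoint gives $\Phi(N)\asymp N^{\nu_1(p)}$. In that case $\shi^{-1}(\eta)\geq c\eta^{1/p}$ for all $\eta>0$, so $\Psi(N)\leq CN^{\nu_2(p)}$. Also, $\slo^{-1}(\eta)\leq C\eta^{1/p}$ for small $\eta$, so $\Psi_0(N)\geq cN^{\nu_2(p)}$ for large $N$. Since $\nu_2(p)>0$, estimate \eqref{main} reads $T(\eps)\asymp\eps^{-\nu(p)/s}$, and we invert it as above.\qed

\subsection{Proof of Theorem \ref{thm-best}}

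For the first item, we clip $\sigma$ and suppose that $\rho(t)=o(t^{-s/\nu_*})$. Then $T(\eps)=o(\eps^{-\nu_*/s})$, and \eqref{main} gives $\Phi(N)+\Psi_0(N)=o(N^{\nu_*})$. Since $\nu_*=\nu_1(p_*)=\nu_2(p_*)$, definition \eqref{times} with $\xi=N^{-q-1/2}$ and $\eta=N^{-q}$ yields
$$\Phi(N)\geq N^{\nu_*}\frac{\xi^{p_*}}{\slo(\xi)},\qquad\Psi_0(N)=N^{\nu_*}\frac{\eta^{1/p_*}}{\slo^{-1}(\eta)} .$$
Hence $\slo(\xi)>\xi^{p_*}$ for all small $\xi>0$, and $\slo^{-1}(\eta)>\eta^{1/p_*}$ for all small $\eta>0$. The first inequality at $\xi=\eta^{1/p_*}$ implies $\slo^{-1}(\eta)\leq\eta^{1/p_*}$, which contradicts the second.

For the second item, $\phi(y)\in[-1,1]$ exists by the intermediate value theorem. The new closed loop is \eqref{closed} with gain $1$ and nonlinearity $\sigma\circ\phi$. This function is admissible and equals $\operatorname{sign}(y)|y|^{p_*}$ near $0$. Theorems~\ref{thm-wp} and~\ref{thm-main} and Corollary~\ref{cor-power} give the conclusion.

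Finally, if $s=d=1$, then $3p_*^2+3p_*-2=0$ and $\nu_*=(1+3p_*)/2=(\sqrt{33}-1)/4$.\qed

\section{Examples}

We illustrate the results on the scalar system of \cite{MBA} with compatible $H^1$ data, so that $s=d=1$. For $|\sigma(\xi)|\asymp|\xi|^p$, Corollary~\ref{cor-power} gives
$$\rho(t)\asymp\begin{cases}
t^{-p/(1-p)}&\text{if }0<p\leq p_*,\\
t^{-2/(1+3p)}&\text{if }p_*\leq p\leq1,\\
t^{-1/(2p)}&\text{if }p\geq1,
\end{cases}
\qquad p_*=0.457\ldots$$
The slow solutions of Steps 5--6 are respectively an overdamped oscillation, a single pulse, and a wave spread over the interval. For $\sigma=\arctan$, the case simulated in \cite{MBA}, the rate is $t^{-1/2}$ for every gain. With the same actuator, the continuous feedback
$$u=\operatorname{sign}(y)\tan\big(\min\{|y|^{p_*},\pi/4\}\big)$$
raises the exponent to $(1+\sqrt{33})/8=0.843\ldots$

For a cone-bounded function, only the weaker side matters. If $\slo(\xi)/\xi$ is nondecreasing near $0$, then $\Phi(N)=1/\slo(N^{-2})$ for large $N$, and Corollary~\ref{cor-cone} becomes
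$$\rho(t)^2\asymp\slo^{-1}(1/t).$$
For example, $\sigma(\xi)=\xi$ for $\xi\geq0$ and $\sigma(\xi)=-e^{1/\xi}$ for $\xi<0$ gives $\rho(t)\asymp(\log t)^{-1/2}$.

Since its constants do not depend on $\mu$, Theorem~\ref{thm-main} also describes the effect of the gain. For the unit saturation, $\Phi(N)=\max\{N^2/\mu,N^{1/2}\}$ and $\Psi=\Psi_0=\mu$. As $N^{1/2}\leq N^2/\mu+\mu$, we obtain, uniformly in $\mu>0$ and small $\eps$,
$$c\Big(\frac{1}{\mu\eps^2}+\mu\Big)\leq T(\eps)\leq C\Big(\frac{1}{\mu\eps^2}+\mu\log\frac1\eps\Big).$$
For a prescribed accuracy $\eps$, the best gain is thus of order $1/\eps$, up to a logarithmic factor.

\section{Conclusion}

We have bounded from both sides the settling time of the forwarding feedback for a transport equation driven by a stable, nonresonant ODE. On balls of regularity $s\in(0,1]$, the bounds determine the decay rate for all cone-bounded nonlinearities and all admissible power laws. They also identify the best exponent among admissible nonlinearities, together with a feedback that attains it.

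Several questions remain. For irregular or asymmetric non-Lipschitz functions, there may be a gap between $\Psi$ and $\Psi_0$, and we do not know the exact rate in general. The case $s>1$ is not covered, since the contraction argument of Step 1 propagates at most one derivative. Finally, the limit in Theorem~\ref{thm-best} concerns static monotone functions of the signal $y$, and it would be interesting to find the corresponding limit for time-varying or dynamic controllers.

\begin{thebibliography}{99}

\bibitem{Alabau} F. Alabau-Boussouira. Convexity and weighted integral inequalities for energy decay rates of nonlinear dissipative hyperbolic systems. \emph{Appl. Math. Optim.}, 51(1):61--105, 2005.

\bibitem{ABE} K. Ammari, A. Bchatnia, and K. El Mufti. Stabilization of the nonlinear damped wave equation via linear weak observability. \emph{Nonlinear Differential Equations Appl.}, 23(2):Art. 6, 2016.

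\bibitem{CPSST} R. Chill, L. Paunonen, D. Seifert, R. Stahn, and Yu. Tomilov. Non-uniform stability of damped contraction semigroups. \emph{Anal. PDE}, 16(5):1089--1132, 2023.

\bibitem{CMM} Y. Chitour, S. Marx, and G. Mazanti. One-dimensional wave equation with set-valued boundary damping: well-posedness, asymptotic stability, and decay rates. \emph{ESAIM Control Optim. Calc. Var.}, 27:Paper No. 84, 2021.

\bibitem{DLM} L. Davron, P. Lissy, and S. Marx. Control and stabilization of cascade coupled systems: application to a 1-d heat and wave coupled system. arXiv:2603.09829, 2026.

\bibitem{LT} I. Lasiecka and D. Tataru. Uniform boundary stabilization of semilinear wave equations with nonlinear boundary damping. \emph{Differential Integral Equations}, 6(3):507--533, 1993.

\bibitem{Marx} S. Marx. Semi-uniform stability estimates for impedance passive systems with saturated feedback. arXiv:2607.01861, 2026.

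\bibitem{MBA} S. Marx, L. Brivadis, and D. Astolfi. Forwarding design for stabilization of a coupled transport equation-ODE with a cone-bounded input nonlinearity. arXiv:2010.13417, 2020.

\bibitem{MBA2} S. Marx, L. Brivadis, and D. Astolfi. Forwarding techniques for the global stabilization of dissipative infinite-dimensional systems coupled with an ODE. \emph{Math. Control Signals Systems}, 33, 2021. arXiv:2009.10379.

\bibitem{MP} F. Mazenc and L. Praly. Adding integrations, saturated controls, and stabilization for feedforward systems. \emph{IEEE Trans. Automat. Control}, 41(11):1559--1578, 1996.

\bibitem{PS} L. Paunonen and D. Seifert. Polynomial stability of non-linearly damped contraction semigroups. arXiv:2509.04275, 2025.

\bibitem{Russell} D. L. Russell. Decay rates for weakly damped systems in Hilbert space obtained with control-theoretic methods. \emph{J. Differential Equations}, 19:344--370, 1975.

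\bibitem{Slemrod} M. Slemrod. Feedback stabilization of a linear control system in Hilbert space with an a priori bounded control. \emph{Math. Control Signals Systems}, 2(3):265--285, 1989.

\bibitem{VM} J. Vancostenoble and P. Martinez. Optimality of energy estimates for the wave equation with nonlinear boundary velocity feedbacks. \emph{SIAM J. Control Optim.}, 39(3):776--797, 2000.

\bibitem{VBP} N. Vanspranghe, L. Brivadis, and L. Paunonen. On forwarding techniques for stabilization and set-point output regulation of semilinear infinite-dimensional systems. arXiv:2310.05486, 2023.

\end{thebibliography}

\end{document}
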